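# Probably Approximately Optimal Derivation Strategies for Recursive Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Greiner and Orponen studied how to learn a near-optimal derivation strategy for a non-recursive knowledge base. With recursion the inference tree is infinite, and a plausible strategy can have infinite expected cost. This paper treats recursive definite clause knowledge bases in which every attempt to use a rule or retrieval succeeds independently, with a probability that depends only on that rule or retrieval.

Suppose there are $n$ rules and retrievals, the branching is at most $b$, and every type of subgoal can be settled by some strategy in $M$ expected steps. We give a strategy that knows neither the probabilities nor $M$, yet takes $\mathrm{poly}(n,b,M)$ expected steps. A variant has expected running time $n^{O(1)}(bM)^{O(\log bM)}$, all computation included. Given $M$ and costs in a range $[1,\kappa]$, a strategy within $\epsilon$ of optimal can be learned from polynomially many queries, although our learner's computation is not polynomial. It is decidable whether any finite $M$ exists. By contrast, if arcs of cost zero are allowed, no algorithm computes exactly optimal strategies.

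## 1 Introduction

A backward chaining system must decide which subgoal to work on next. Greiner and Orponen [GO91] proposed learning this decision from sample queries. Their PAO algorithm estimates the success probability of each retrieval, then optimizes for the estimates. Their sample bound depends on the total cost of the inference graph, and they exclude recursion. Yet control matters most for recursive programs, where it determines whether an answer arrives at all.

This paper extends their program to recursion. Our main result is that if every type of subgoal can be settled quickly on average by *some* strategy, then one fixed strategy settles them all with only polynomially more steps.

The rest of this section gives the framework and discusses earlier work. Section 2 defines the task and states the results. Section 3 presents the universal strategy. Section 4 extends the analysis to decide when finite cost is possible, and to learn near-optimal strategies. The appendices give an efficient planner and prove that exact optimization is impossible.

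**Framework:** Consider a knowledge base in which an object can be built if it is in stock, or by building its two halves, which can be chosen in two ways.

$$\begin{aligned}
\mathtt{InStock}(x)&\Rightarrow \mathtt{Build}(x)\\
\mathtt{Build}(\mathtt{left}(x))\ \&\ \mathtt{Build}(\mathtt{right}(x))&\Rightarrow \mathtt{Build}(x)\\
\mathtt{Build}(\mathtt{top}(x))\ \&\ \mathtt{Build}(\mathtt{bottom}(x))&\Rightarrow \mathtt{Build}(x)
\end{aligned}$$

Suppose each object is in stock independently with probability $q$. No `Build` goal ever fails, so a depth-first strategy never abandons a recursive rule once it has entered it. Its expected cost is finite only if $q>1/2$. For $q=1/4$ it runs forever with probability at least $2/3$, whatever the clause order. Strategies that move among subgoals do much better: finite expected cost is possible exactly when $q>5/32$ (Subsection 4.1).

This illustrates the difficulty. It is not enough for a strategy to succeed on nearly all queries, since the remaining ones may cost infinitely much. We need to control the tail of the cost distribution, knowing only a bound on its mean.

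Earlier learning guarantees [GO91, GO96, HKS26] concern finitely many tests, and their bounds grow with the number of tests. Analyses of and-or tree evaluation [Tar83, KZ95, GHJM06] assume finite height. When each rule has a single antecedent, recursion gives a branching bandit problem of the kind solved by index rules [Wei88], but conjunctions fall outside that theory. Smith, Genesereth and Ginsberg [SGG86] control recursion by pruning parts of the search that are logically redundant.

The closest work is Holroyd and Martin's study of games on single-type Galton–Watson trees [HM21]. They characterize draws by fixed points and bound the expected *depth* of play. We bound the *work* of a search, which can be exponential in its depth.

## 2 The Recursive PAO Task

A knowledge base $G$ has finitely many goal **types**, each with at least one **arc**. An arc $a$ has a cost $c(a)$, a probability $p_a\in[0,1]$, and a **body**, which is a finite list of types. Arcs with empty bodies are retrievals, and the others are rules. Let $P=(p_a)$, and let $n$ be the number of arcs. Let $b\ge2$ bound, for each type, both its number of arcs and the total length of their bodies.

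A query is the root of an **inference tree**. Each goal in this tree carries an instance of each arc of its type, and has one child (subgoal) for each position in their bodies. Each instance of $a$ is **open** with probability $p_a$ and otherwise **blocked**, independently of all other instances.

Initially only the root is reached. A **step** tries an arc of a reached goal, pays its cost, and reveals whether it is open. If it is, its subgoals become reached. Inductively, a goal is

- **proved** if some arc has been found open and all of that arc's subgoals are proved;
- **refuted** if each arc has been found blocked or has a refuted subgoal.

In either case the goal is **settled**. A goal is *provable* (*refutable*) if some finite sequence of steps starting from it would prove (refute) it. No goal is both.

A **strategy** chooses each step from the outcomes seen so far. It is **complete** if it settles the query with probability 1. A **plan** is a strategy with a bounded number of steps, which may leave the query unsettled. We write $E_P[\Theta]$ for the expected cost of $\Theta$, and OPT for its infimum over complete strategies. When several procedures run on one tree, each starts afresh, and repeated steps are answered from memory.

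For an integer $M$, we call $(G,P)$ **$M$-bounded** if every type has a complete strategy that takes at most $M$ steps in expectation.

**Theorem 1 (Universal Strategies).** *There are strategies $\mathrm U_0$ and $\mathrm U_1$, computable from the rules of $G$ without knowing $P$ or $M$, such that whenever $(G,P)$ is $M$-bounded, on a query of any type:*

*(a) $\mathrm U_0$ settles the query in $O(b^{20}M^{16}\,n\log 2n)$ expected steps;*

*(b) $\mathrm U_1$ settles the query in expected running time $n^{O(1)}(bM)^{O(\log bM)}$.*

**Theorem 2 (PAO Learning).** *Let $(G,P)$ be $M$-bounded, with rational costs in $[1,\kappa]$ for an integer $\kappa$. There is an algorithm that is given $G$, $M$, $\epsilon,\delta\in(0,1)$ and an oracle for independent queries of one type, and returns a strategy $\Theta_{pao}$ for that type with*

$$\Pr\big[\,E_P[\Theta_{pao}]\le \mathrm{OPT}+\epsilon\,\big]\ge1-\delta .$$

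*It uses $\mathrm{poly}(n,b,M,\kappa,1/\epsilon,\log(1/\delta))$ training queries and steps. For fixed $b,M,\kappa$, its running time is quasi-polynomial in $n/\epsilon$ and polynomial in $\log(1/\delta)$.*

For a vector $x$ with one entry in $[0,1]$ per type, define

$$F_A(x)=1-\prod_{a\text{ an arc of }A}\Big(1-p_a\prod_{B\in \mathrm{body}(a)}x_B\Big).$$

**Theorem 3 (Finite Cost).** *The following are equivalent, and are decidable for rational $P$.*

1. *$(G,P)$ is $M$-bounded for some $M$.*
2. *$F$ has a unique fixed point $x$ in the unit cube, and the Jacobian $F'(x)$ has spectral radius less than 1.*
3. *Breadth-first search with pruning takes finitely many expected steps on every type.*

**Theorem 4 (No Exact Optimization).** *No algorithm, given $G$, rational $P$ and a query type, always outputs a program for an optimal strategy. This holds even when all costs are 0 or 1, an optimal strategy exists, and the expected number of goals reachable from each type is finite.*

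**Notes:** [1] Independence is the assumption of [GO91], applied to every instance of an arc. It does not model programs in which the identical subgoal recurs.
[2] $M$ bounds every type of subgoal, not only the query's type.
[3] Theorem 1(a) counts steps, but not the computation spent choosing them. Theorem 1(b) counts both.
[4] Subsection 4.3 extends the training bound of Theorem 2 to the knowledge bases of Theorem 4.

## 3 The Universal Strategy

Subsection 3.1 gives the definitions and Subsection 3.2 the algorithm. Subsection 3.3 proves Theorem 1.

### 3.1 Definitions

- A **reporting rule** gives each goal a report: *proved*, *refuted* or *unknown*. The report depends only on the goal's type and the outcomes in its subtree. Only provable goals are reported proved, and only refutable goals are reported refuted. The rule's **error** is the largest probability of *unknown* over all types.

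- Let $v$ be a child of $u$, on arc $a$. It is **decisive** if $a$ is open, the other subgoals of $a$ are provable, and no other open arc of $u$ has all its subgoals provable.

- The same child is **live**, for a given reporting rule, if $a$ is open, no other subgoal of $a$ is reported refuted, and no other open arc of $u$ has all its subgoals reported proved.

- $J_{AB}$ is the expected number of decisive children of type $B$ of a goal of type $A$. The matrix $\tilde J$ counts live children in the same way. We put $w=\sum_{k\ge0}J^k\mathbf 1$.

- A **planner** takes a knowledge base with known rational probabilities, a root type, a direction (prove or refute) and an integer $H$. It returns a plan of at most $t(H)\ge H$ steps. The plan's probability of success must be within $1/32$ of that of the best $H$-step plan, or higher.

Whether $v$ is decisive or live depends only on the arcs of $u$ and the subtrees of $v$'s siblings. These events are therefore independent along any path from the root.

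Exhaustive search is a planner with $t(H)=H$. Appendix A gives a planner with $t(H)=(bH)^{O(\log 2H)}$ whose plans are computed and executed in time polynomial in $t(H)$ and the input size.

### 3.2 Basic Algorithm

Fix a planner. The procedure $\mathrm{Blind}(H)$ sets

$$t=t(H),\qquad m=\lceil 512\,t^2(H+\ln 2n)\rceil .$$

An arc becomes **known** once this run has tried $m$ of its instances. The first $m$ outcomes then fix its estimated probability. The procedure runs for at most $16nm$ rounds, stopping if the query is settled. Each round has three parts.

1. Describe the current situation as a knowledge base. Each reached goal gets its own type, and each tried arc instance gets probability 0 or 1 according to its outcome. Untried instances of known arcs get their estimates.
2. Form two optimistic versions. In the *proving* version, untried instances of unknown arcs become retrievals that surely succeed. In the *refuting* version they are surely blocked. Obtain a plan for each, in the corresponding direction.
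3. Run the two plans on the real tree, one after the other. End the round early at a **hit**, meaning that the query is settled or a new instance of an unknown arc is tried.

The universal strategy runs $\mathrm{Blind}(1),\mathrm{Blind}(2),\mathrm{Blind}(4),\dots$ until the query is settled. $\mathrm U_0$ uses the exhaustive planner, and $\mathrm U_1$ uses the planner of Appendix A.

### 3.3 Proofs

The critical claim is Lemma 3.3: bounded means for all types imply an exponential tail, on a polynomial scale.

**Lemma 3.1 (Unavoidable Goals).** *If $(G,P)$ is $M$-bounded, then $w\le M\mathbf 1$.*

*Proof.* Suppose $u$ is settled and its child $v$ is decisive. A proof of $u$ must use the arc of $v$, and a refutation of that arc must refute $v$. So $v$ is settled too.

Hence a complete strategy tries an arc of every goal joined to the root by a path of decisive children. For a root of type $A$, the expected number of such goals at depth $k$ is $(J^k\mathbf 1)_A$. Now sum over $k$. $\square$

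**Lemma 3.2 (Sensitivity).** *If $w\le M\mathbf 1$ and a reporting rule has error $\zeta\le1/(2b^2M)$, then $\tilde Jw\le w-\frac12\mathbf 1$.*

*Proof.* If no sibling of $v$ is reported unknown, then $v$ is live exactly when it is decisive. So the two probabilities differ by at most $b\zeta$. There are at most $b$ children, and $Jw=w-\mathbf 1$. Thus $\tilde Jw\le w-\mathbf 1+b^2\zeta M\mathbf 1$. $\square$

**Lemma 3.3 (Exponential Tails).** *Let $(G,P)$ be $M$-bounded and $L=96b^5M^4$. Every type has a complete strategy $\Theta_{tail}$ with*

$$\Pr[\Theta_{tail}\text{ takes more than }s\text{ steps}]\le 2^{1-s/L}\qquad\text{for all }s .$$

*Proof.* Obtain a goal's report by running, for at most $2b^2M^2$ steps, a strategy for its type that has mean at most $M$. By Markov's inequality, Lemma 3.2 applies to this rule.

The strategy keeps a queue of *active* goals, initially the root. To process $u$, it tries all arcs of $u$ and computes the reports of the reached children. Each child that is live and reported unknown becomes active.

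If only finitely many goals become active, they all end up settled. To see this, suppose the active children of $u$ are settled. If some open arc has all its subgoals reported proved, then $u$ is proved. Otherwise each open arc either has a subgoal reported refuted, or has only live subgoals, all of which are settled. So $u$ is settled, and induction from the bottom completes the argument.

Let $N$ count the goals joined to the root by paths of live children, including the root. The strategy takes at most $3b^3M^2N$ steps. It remains to bound $N$. The live events of siblings are dependent, so we discard them wherever paths branch.

For a finite set $X$ of goals, consider the tree formed by their paths from the root. Let $\omega(X)$ be the product of $\Pr[v\text{ is live}]$ over the non-root goals $v$ that have no sibling in this tree. These events depend on disjoint sets of arcs. So the probability that all of $X$ is counted in $N$ is at most $\omega(X)$.

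Put $\theta=1/(32b^2M^2)$. For a root of type $A$, let $\phi_k(A)$ be the sum of $\theta^{|X|}\omega(X)$ over nonempty sets $X$ of goals of depth at most $k$. Then $\phi_0=\theta\mathbf 1$. Classifying $X$ by the set $I$ of children whose subtrees it meets gives

$$\phi_{k+1}(A)=\theta+(1+\theta)\Big[(\tilde J\phi_k)_A+\sum_{|I|\ge2}\ \prod_{v\in I}\phi_k(\mathrm{type}(v))\Big].$$

We claim that $\phi_k\le4\theta w$ for all $k$. Assume this for $k$, and let $y=4\theta Mb\le1$. The last sum is at most $e^y-1-y\le y^2=\theta/2$. By Lemma 3.2,

$$\phi_{k+1}(A)\le\theta+(1+\theta)\big(4\theta w_A-\tfrac32\theta\big)\le4\theta w_A-\tfrac12\theta+4\theta^2M\le4\theta w_A .$$

Expanding $(1+\theta)^N$ as a sum over subsets now gives $E[(1+\theta)^N]\le1+4\theta M\le2$. Since $1+\theta\ge2^\theta$, Markov's inequality gives $\Pr[N>z]\le2^{1-\theta z}$. Take $z=s/(3b^3M^2)$. $\square$

$\Theta_{tail}$ depends on strategies that we do not know. The next lemma shows that its existence is enough.

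**Lemma 3.4 (Blind Search).** *If some $H$-step plan $\pi$ leaves the query unsettled with probability $\beta$, then $\mathrm{Blind}(H)$ does so with probability at most $2\beta+2e^{-H}$.*

*Proof.* Let $\lambda=1/(32t)$. Successive trials of an arc are independent. By Hoeffding's inequality, the probability that any estimate errs by more than $\lambda$ is at most $2ne^{-2m\lambda^2}\le e^{-H}$.

Let $\Phi_i$ be the conditional probability, given the history before round $i$, that $\pi$ fails on this tree. This is a nonnegative martingale with mean $\beta$, so it ever reaches $1/2$ with probability at most $2\beta$. Call round $i$ *good* if $\Phi_i<1/2$ and all current estimates are within $\lambda$. The history determines whether a round is good.

In a good round, $\pi$ succeeds in one of the two directions with conditional probability above $1/4$. Consider the optimistic version for that direction, but with the true probabilities on the known arcs. There, an $H$-step plan can imitate $\pi$, simulating the unknown arcs and everything below them with private randomness. It succeeds whenever the simulated $\pi$ does. Fixing the randomness gives a deterministic plan that succeeds with probability at least $1/4$.

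Changing each probability by at most $\lambda$ changes the success probability of a plan of at most $t$ steps by at most $t\lambda=1/32$. We lose this amount in passing to the estimates, another $1/32$ in the planner, and another in passing back. So the computed plan succeeds in the optimistic version with probability at least $5/32$. On the real tree it behaves identically until it tries a new instance of an unknown arc. Hence a good round hits with conditional probability at least $1/8$.

The number of rounds that hit, are not good, or are not needed therefore stochastically dominates a binomial variable with parameters $16nm$ and $1/8$. It is at most $nm$ with probability at most $e^{-nm/8}\le e^{-H}$. But at most $nm$ hits can occur without settling the query. Adding the three failure probabilities proves the lemma. $\square$

**Proof of Theorem 1.** By Lemmas 3.3 and 3.4, $\mathrm{Blind}(H)$ fails with probability at most $6\cdot2^{-H/L}$. It takes at most $32nmt=O(t^4n\log2n)$ steps.

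Let $S$ be the number of steps of $\mathrm U_0$. For an absolute constant $c_0$ and every power of two $H$,

$$\Pr[S>c_0H^4\,n\log 2n]\le6\cdot2^{-H/L}.\tag{1}$$

Summing over $H$ gives $E[S]=O(L^4n\log2n)$, which is (a).

For $\mathrm U_1$, the running time of $\mathrm{Blind}(H)$ is $n^{O(1)}2^{O(\log^2 bH)}$. This run is started with probability at most $6\cdot2^{-H/(2L)}$. Summing over powers of two gives $n^{O(1)}2^{O(\log^2bL)}$, which is (b). $\square$

## 4 Extensions

### 4.1 When Is the Cost Finite?

Call a reached goal **relevant** if neither it nor any ancestor is settled, and no arc on its path has a refuted subgoal. Breadth-first search with pruning tries, in round $k+1$, all arcs of the relevant goals at depth $k$. An unsettled query always has such a goal.

**Proof of Theorem 3.** By induction on $k$, the vector $F^k(\mathbf 0)$ gives the probabilities of being provable within $k$ levels. Likewise $\mathbf 1-F^k(\mathbf 1)$ gives those of being refutable within $k$ levels. Since $F$ is monotone and continuous, $F^k(\mathbf 0)$ and $F^k(\mathbf 1)$ converge to its least and greatest fixed points.

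So the fixed point is unique exactly when every goal is almost surely provable or refutable. Differentiating $F$ at its least fixed point gives $J$. Thus Lemma 3.1 shows that 1 implies 2. Clearly 3 implies 1.

Now assume 2, and choose an integer $M$ with $w\le M\mathbf 1$. Let $\tilde J_j$ be the live matrix for the reporting rule that inspects $j$ full levels. The errors of these rules tend to zero. By Lemma 3.2 there is a $j_0$ such that

$$\tilde J_jw\le\big(1-\tfrac1{2M}\big)w\qquad\text{for all }j\ge j_0 .$$

Consider the search after $k$ rounds. We claim that no relevant goal $u$ would be settled even by trying all arcs of all reachable goals of depth less than $k$. This is clear at depth $k$, and we proceed upward. At a smaller depth, all arcs of $u$ have been tried. Each open arc either has a refuted subgoal, or has only subgoals that are proved or relevant. By induction, the extra information changes the status of no arc of $u$. This proves the claim.

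The same argument shows that a relevant goal at depth $i\ge1$ is live for the rule that inspects $k-i$ levels. For $k\ge j_0$, the expected number of relevant goals at depth $k$ is therefore at most

$$(\tilde J_{k-1}\cdots\tilde J_0\mathbf 1)_A\le b^{j_0}M\big(1-\tfrac1{2M}\big)^{k-j_0}.$$

This is summable, so 3 holds.

Finally, a nonnegative matrix $J$ has spectral radius below 1 exactly when $Jy\le y-\mathbf 1$ for some $y\ge0$. So condition 2 is a first-order sentence over the reals, and is decidable by Tarski's theorem. $\square$

In the `Build` example, $F(x)=1-(1-q)(1-x^2)^2$. Here $F(1)=1$ and $F'(1)=0$. Any other fixed point satisfies $(1-x)(1+x)^2=1/(1-q)$, and the left side has maximum $32/27$ on $[0,1]$. This gives the threshold $q>5/32$.

Finite cost need not be small. Give type $A_i$ two sure rules leading to $A_{i-1}$, and give $A_0$ a sure retrieval. Then $A_k$ can be proved in $k+1$ steps, but breadth-first search takes at least $2^k$. Theorem 1(a) removes this exponential loss.

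### 4.2 Learning a Near-Optimal Strategy

We learn a plan and append $\mathrm U_0$ to handle the queries that the plan leaves unsettled. Since $\mathrm U_0$ needs no estimates, it also protects us on parts of the knowledge base never seen in training.

By (1), we can compute an integer

$$D=O\big(\kappa L^4\,n\log(2n)\,\log^4(nL\kappa/\epsilon)\big)\quad\text{such that}\quad E[(\kappa S-D)_+]\le\epsilon/4 .$$

The **loss** of a plan is its cost, plus $D$ if it leaves the query unsettled. Let $V(\pi)$ be the expected loss. Then

$$E_P[\pi\text{ followed by }\mathrm U_0]\le V(\pi)+\epsilon/4.\tag{2}$$

Put $j=\lceil\log_2(24D/\epsilon)\rceil$ and $H=3\kappa Lj^2$.

**Lemma 4.1 (Short Plans Suffice).** *Some $H$-step plan $\pi^*$ has $V(\pi^*)\le\mathrm{OPT}+\epsilon/4$.*

*Proof.* Consider the problem in which one may give up at any time for a charge $D_0=\kappa Lj$. Take a plan that is optimal from every history, for a finite horizon. If the horizon is large enough, its expected cost including the charge is at most $\mathrm{OPT}+\epsilon/8$.

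From any history its expected remaining cost is at most $D_0$. Every step costs at least 1, so it continues for more than $2D_0$ further steps with probability at most $1/2$. Thus it exceeds $2D_0j$ steps with probability at most $2^{-j}$.

Replace giving up by $Lj$ steps of $\Theta_{tail}$, which cost at most $D_0$. Then truncate at $H\ge2D_0j+Lj$ steps. The expected cost does not increase. The query remains unsettled with probability at most $3\cdot2^{-j}\le\epsilon/(8D)$. $\square$

**Proof of Theorem 2.** The loss of an $H$-step plan is at most $C=\kappa H+D$. Put

$$\lambda=\frac{\epsilon}{8CH},\qquad m=\Big\lceil\frac{\ln(4n/\delta)}{2\lambda^2}\Big\rceil,\qquad r=\Big\lceil\frac{4C}{\epsilon}\ln\frac{2(nm+1)}{\delta}\Big\rceil .$$

Let $K$ be the set of arcs tried at least $m$ times in training. Let $\hat P$ hold the frequencies from their first $m$ trials. A run **escapes** if it tries an arc outside $K$. Let $V^K_Q(\pi)$ be the expected loss under probabilities $Q$ when escaping runs are scored as zero. It depends only on the entries of $Q$ in $K$.

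The learner works in phases. In each phase it finds an $H$-step plan $\pi$ minimizing $V^K_{\hat P}$, and runs it on fresh queries. At the first escape it records that trial and starts a new phase. If $r$ queries pass without an escape, it returns $\pi$ followed by $\mathrm U_0$.

There are at most $nm$ escapes. So the learner uses at most $(nm+1)r$ queries, of at most $H$ steps each.

With probability at least $1-\delta/2$, all estimates are within $\lambda$. In that case $|V^K_P-V^K_{\hat P}|\le CH\lambda=\epsilon/8$ for every $H$-step plan. By the choice of $r$, with probability at least $1-\delta/2$ the returned plan escapes with probability at most $\epsilon/(4C)$. When both events hold,

$$V(\pi)\le V^K_P(\pi)+\tfrac\epsilon4\le V^K_{\hat P}(\pi)+\tfrac{3\epsilon}8\le V^K_{\hat P}(\pi^*)+\tfrac{3\epsilon}8\le V(\pi^*)+\tfrac\epsilon2 .$$

Lemma 4.1 and (2) give the required bound.

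Each plan is found by backward induction over $(bH)^{O(H)}$ histories. For fixed $b,M,\kappa$ we have $H=O(\log^2(2n/\epsilon))$, which gives the running time. $\square$

### 4.3 Free Arcs

Suppose costs lie in $\{0\}\cup[1,\kappa]$. Suppose also that $M$ bounds the expected number of goals reachable from any goal through open free arcs, counting the goal itself.

Each paid step reaches at most $b$ goals, whose subtrees are unexplored. Hence a strategy of expected cost $c$ takes at most $bM(1+bc)$ expected steps. Since $\mathrm{OPT}\le\kappa M$, charging $\epsilon/(12b^2\kappa M^2)$ for each free arc raises the optimum by at most $\epsilon/2$.

After rescaling the costs, Theorem 2 applies. The training bound remains polynomial, although our bound on the computation becomes exponential in a power of $1/\epsilon$. The knowledge bases of Theorem 4 therefore admit PAO learning, even though they do not admit exact optimization.

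## 5 Conclusion

This work takes its model and its learning criterion from [GO91]. It does not use the and-or tree optimizer cited there; the complexity of that task was later listed as open in [GHJM06].

Several techniques are borrowed. The fixed-point description and the decisive paths are multi-type analogues of the recursions and forcing paths of [HM21]. The expansion in Lemma 3.3 is in the spirit of tree-graph inequalities for percolation [AN84]. Treating rarely tried arcs optimistically comes from reinforcement learning [KS02, BT02]. Appendix A organizes its search by the rank of a tree, as has been done for decision trees [EH89], resolution [BP96] and Newton's method [EKL10].

In summary, when arc instances are independent and every type of subgoal is cheap on average, recursion is no obstacle to learning control. One strategy is within a polynomial of the best bound $M$, and polynomially many training queries yield a strategy within $\epsilon$ of optimal. Two questions remain open: whether the running time in Theorem 1(b) can be made polynomial, and whether Theorem 4 holds when all costs are positive.

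## A Efficient Algorithm for Finding a Plan

**Lemma A.1 (Planning by Rank).** *There is a planner with $t(H)=(bH)^{O(\log2H)}$ whose plans are computed and executed in time polynomial in $t(H)$ and the input size.*

*Proof.* Say that a goal is *certified* when it is settled in the required direction. For a set $I$ of children of $u$, define a bit $f_u(I)$ as follows.

- When proving, $f_u(I)=1$ if some open arc has all its subgoals in $I$.
- When refuting, $f_u(I)=1$ if every open arc has a subgoal in $I$.

The function $f_u$ is monotone and is determined by the arcs of $u$. Put $\rho=\lfloor\log_2H\rfloor+1$ and $\theta=1/(128H\rho)$.

**Labels.** We define bits $Z^r_u$ for $0\le r\le\rho$. They are zero if $r=0$ or $u$ has depth $H$. Otherwise let $I^{r-1}_u$ be the set of children $v$ with $Z^{r-1}_v=1$. Put $Y^r_u=1$ if

$$f_u(I^{r-1}_u)=1,\quad\text{or}\quad f_u(I^{r-1}_u\cup\{v\})=1\text{ for some child }v\text{ with }Z^r_v=1,$$

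and $Y^r_u=0$ otherwise.

The *gain* of $u$ at rank $r$ is $\Pr[Y^r_u=1,\ Z^{r-1}_u=0]$. It depends only on the triple (type, depth, rank). We *keep* or *drop* each triple, so that kept triples have gain at least $\theta$ and dropped triples have gain at most $2\theta$. Set $Z^r_u=Z^{r-1}_u\vee Y^r_u$ for kept triples, and $Z^r_u=Z^{r-1}_u$ for dropped ones.

Both $Z^r_u$ and $Y^r_u$ are nondecreasing in $r$, and

$$Z^r_u=1\ \Longrightarrow\ f_u(I^r_u)=1.\tag{3}$$

**Computing the gains.** $Z^r_u$ equals $Y^j_u$ for the largest kept $j\le r$, or zero if there is none. So the gain is $\Pr[Y^r_u=1]-z^{r-1}_u$, where $z^r_u=\Pr[Z^r_u=1]$. Define

$$\Psi(\alpha,\beta)=\prod_i\alpha_i+\sum_i(\beta_i-\alpha_i)\prod_{l\ne i}\alpha_l .$$

When proving, $\Pr[Y^r_u=1]=1-\prod_a\big(1-p_a\Psi(z^{r-1},z^r)\big)$, with $\Psi$ taken over the subgoals of $a$. When refuting, it equals $\Psi(\alpha^{r-1},\alpha^r)$ taken over the arcs, where $\alpha^r_a=1-p_a\prod_{v\text{ on }a}(1-z^r_v)$.

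Rounding errors grow by a factor $O(b)$ per level. So $O(H\log b+\log(1/\theta))$ bits of precision suffice to choose the kept triples, working upward from depth $H$.

**Dropping loses little.** Consider any $H$-step plan. Call $u$ *lost* if $Y^r_u=1$ and $Z^{r-1}_u=0$ for some dropped rank $r$. When the plan first tries an arc of $u$, the subtree of $u$ is unexplored. So the plan tries an arc of a lost goal with probability at most $2\theta\rho H=1/64$.

Suppose it certifies the root without doing so. Its certificate is a tree of at most $H<2^\rho$ goals, all of depth less than $H$. We claim that a goal $u$ whose part of this tree has fewer than $2^r$ goals satisfies $Z^r_u=1$.

At most one child of $u$ has a part with $2^{r-1}$ or more goals. By induction on size, that child has $Z^r=1$ and the others have $Z^{r-1}=1$. So $Y^r_u=1$, and since $u$ is not lost, $Z^r_u=1$. In particular the root has $Z^\rho=1$.

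**The plan.** The following procedures compute $Z^r_u$, and certify $u$ whenever it is 1.

```
Eval(u,r):
  if r = 0 or u has depth H, return 0
  if Eval(u,r-1) = 1, return 1
  return Search(u,r)

Search(u,r):
  if u has depth H or is dropped at rank r, return 0
  try all arcs of u
  I := the reached children v with Eval(v,r-1) = 1
  if f_u(I) = 1, return 1
  for each child v with f_u(I + v) = 1:
    if Search(v,r) = 1, return 1
  return 0
```

**Its cost.** Fix one call of Eval at rank $r$. Its *transcript* records that $Z^{r-1}=0$ at its own goal. It also records the arc outcomes and the set $I$ at each goal searched so far at rank $r$. It omits the internal steps of calls at lower ranks.

Condition on the transcript when $\mathrm{Search}(v,r)$ is called. Every searched ancestor $u$ of $v$ has $f_u(I)=0$. By (3), the condition $Z^{r-1}_u=0$ then follows from the data recorded at $u$, and is redundant. After removing these conditions, the only one that involves the subtree of $v$ is $Z^{r-1}_v=0$. So that subtree has its original distribution conditioned on $Z^{r-1}_v=0$.

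If $v$ is kept, this has two consequences.

- The call returns 1 with conditional probability at least $\theta$. A return of 1 ends the whole rank-$r$ search. So the expected number of calls on kept goals is at most $1/\theta$ per depth, and $H/\theta$ in all.
- The conditioning event has probability at least $\theta$. So it increases the expected work of each rank-$(r-1)$ call on a child by a factor of at most $1/\theta$.

Let $\tau_r$ be the largest expected number of calls made in evaluating a goal at rank $r$. Then $\tau_0=1$ and

$$\tau_r\le2+\tau_{r-1}+\frac H\theta\Big(\frac{b\,\tau_{r-1}}\theta+b\Big)\le\frac{5bH}{\theta^2}\,\tau_{r-1}.$$

The plan runs $\mathrm{Eval}(\text{root},\rho)$, cut off after $64(5bH/\theta^2)^\rho$ calls. Each call tries at most $b$ arcs. By Markov's inequality the cutoff loses probability at most $1/64$, so the total loss is at most $1/32$. $\square$

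## B Optimal Strategies Cannot Be Computed

We use a theorem of Jeż and Okhotin [JO10] on conjunctive grammars over one letter, stated here in terms of numbers.

> Consider finite systems $S_i=\varphi_i(S_1,\dots,S_k)$ over subsets of $\mathbb N$, built from singleton constants, union, intersection and elementwise sum. It is r.e.-complete to decide whether $S_1$ is nonempty in the least solution.

**Goals as random numbers.** For now, every arc is either free, or a retrieval of cost 1 that surely succeeds. Identify a goal with the cost of its cheapest proof, which is $\infty$ if it has none. We can build goals for:

- any constant, as a conjunction of retrievals;
- $U+V$, by one sure rule with two subgoals;
- $\min(U,V)$, by two sure rules;
- $[U]_p$, which equals $U$ with probability $p$ and $\infty$ otherwise, by one blockable rule.

Different occurrences of a goal in an expression are independent.

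Let $T_U(k)=\Pr[U>k]$ and $g_U(z)=\sum_{k<\infty}\Pr[U=k]z^k$. The **signal** of a pair $U=(U^+,U^-)$ is the sequence $s_U=T_{U^+}-T_{U^-}$. Its generating function is

$$s_U(z)=\frac{g_{U^-}(z)-g_{U^+}(z)}{1-z}.$$

The pair **represents** $S\subseteq\mathbb N$ if $s_U$ is nonnegative and its support is $\{2k:k\in S\}$.

**Lemma B.1 (Representing Sets).** *From any system one can compute a pair that represents $S_1$ in its least solution. The expected number of goals reachable from each type has a computable finite bound.*

*Proof.* The pair $(2k+1,2k)$ represents $\{k\}$.

*Union.* Take $W^\pm=\min([U^\pm]_{1/2},[V^\pm]_{1/2})$. Pointwise,

$$4s_W=(1+T_{V^+})\,s_U+(1+T_{U^-})\,s_V.\tag{4}$$

*Intersection.* Take

$$W^\pm=\min\big([\min(U^+,V^\pm)]_{1/2},\ [\min(U^-,V^\mp)]_{1/2}\big).$$

Then $4T_{W^\pm}=(1+T_{U^+}T_{V^\pm})(1+T_{U^-}T_{V^\mp})$. The fourth-degree terms cancel in the difference, leaving $4s_W(k)=s_U(k)s_V(k)$. This identity holds for signals of any sign.

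*Sum.* Let $\langle Y\rangle=\min(Y,[0]_{1/2})$, whose generating function is $(1+g_Y)/2$. Take

$$R^\pm=\langle U^++V^\mp\rangle+\langle U^-+V^\pm\rangle .$$

The same cancellation gives $4s_R(z)=(1-z)s_U(z)s_V(z)$. At even positions, $4s_R$ is therefore the convolution of $s_U$ and $s_V$. To remove the odd positions, intersect $R$ with the pair $(\Gamma+1,\Gamma)$, where $\Gamma=\min([0]_{1/2},[2+\Gamma]_{1/2})$. That pair has signal $\Pr[\Gamma=k]$, which is positive exactly for even $k$.

*Recursion.* Define a pair $X_i$ by applying these constructions to $\varphi_i$, using $([X_j^+]_\eta,[X_j^-]_\eta)$ for each variable $S_j$. This guard multiplies the signal by $\eta$. Choose a rational $\eta>0$ so small that each $X_i^\pm$ makes at most $1/2$ such recursive call in expectation. This gives the bound on reachable goals.

If we replace the calls at recursion depth $d$ by $\infty$, the pairs represent the $d$-th iterate of the system from empty sets. The reachable tree is almost surely finite, so these signals converge pointwise to those of the $X_i$. Hence the $X_i$ represent subsets of the least solution. By the identities above, the sets they represent also solve the system. So they equal the least solution. $\square$

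**Proof of Theorem 4.** Given a Turing machine, construct pairs $U$ and $V$ that represent nonempty sets exactly when the machine halts with output 0 and output 1, respectively. Apply the union construction to $U$ and the reversed pair $(V^-,V^+)$, obtaining $W$. By (4), output 0 makes $s_W$ nonnegative and nonzero. Output 1 makes it nonpositive and nonzero.

Let $Z=10+Z_0$, where $Z_0=\min([0]_{1/2},[1+Z_0]_{1/2})$. Then $\Pr[Z=10]=1/2$, and $Z$ takes every larger integer value with positive probability. Let the integer $\Lambda\ge1$ bound the expected total number of paid retrievals reachable below $Z$, $20+W^+$ and $20+W^-$. Put

$$\gamma=\frac1{100\Lambda},\qquad X^\pm=\min([0]_{1-\gamma},\,20+W^\pm).$$

Place each of $X^+$, $X^-$ and $Z$ behind a *gate*, which is a sure rule of cost 1. The query has two arcs. One is the gate of $Z$. The other is a free sure rule whose subgoals are the gated $X^+$ and $X^-$.

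Once a gate is paid for, free steps reveal the value behind it, and refute that goal if the value is $\infty$. Paid retrievals give no information and can be postponed. So a strategy only has to choose which gates to open, and in what order, before paying for the cheapest available proof.

Let $\Theta_0$ open $X^+$ and $X^-$, and then open $Z$ unless both are zero. Its expected cost $C_0$ is at most $2+2\gamma(1+\Lambda)\le2.04$. A strategy that opens $Z$ first pays at least 3 whenever $X^+=X^-=0$, so it is not optimal.

Suppose then that a strategy first opens $X\in\{X^+,X^-\}$, and let $X'$ be the other. We find its best continuation.

- If $X$ and $X'$ are both open and their sum is nonzero, opening $Z$ is best. It is necessary if the sum is infinite. Otherwise it costs 1 and saves at least 10 with probability $1/2$.
- If $X=0$, continuing as $\Theta_0$ does costs at most $1.02$. Opening $Z$ next costs at least $2(1-\gamma)$. So $\Theta_0$ is best.
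- If $X\ne0$, opening $X'$ next would be followed by opening $Z$. So we may as well open $Z$ next.

In the last case it remains to decide whether to skip $X'$. If $X=\infty$, skipping saves 1 relative to $\Theta_0$. If $X$ is finite and $Z=\infty$, skipping is impossible. If both are finite, the best choice saves

$$\big(1-E_{X'}[(Z-X-X')_+]\big)_+ .$$

This equals 1 if $Z\le X$, equals $\gamma$ if $Z=X+1$, and is zero otherwise.

The best cost after starting with $X$ is therefore $C_0-E[h(X)]$, where $h(\infty)=1$ and

$$h(k)=(1-\gamma)\Pr[Z\le k]+\gamma\Pr[Z\le k+1].$$

In particular, an optimal strategy exists.

The function $h$ is nondecreasing, and strictly increasing for $k\ge10$. The signal of $(X^+,X^-)$ is $\gamma s_W$ shifted by 20. So if the machine outputs 0, then $X^+$ stochastically dominates $X^-$ and $E[h(X^+)]>E[h(X^-)]$. Every optimal strategy then opens $X^+$ first. If the machine outputs 1, every optimal strategy opens $X^-$ first.

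No random outcome is seen before the first gate. Given a program for an optimal strategy, we could therefore run it and observe which gate it opens first. An algorithm producing such programs would separate the machines that output 0 from those that output 1. These two sets are recursively inseparable. $\square$
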